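# On the Gap-Dependent Sample Complexity of Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many sampled transitions are needed to find a state reward under which a given policy is the unique optimal policy of an unknown Markov Decision Process with $n$ states, $k$ actions and effective horizon $H$. Suppose that some reward bounded by $1$ has values bounded by $B$ and Bellman gaps $\Delta_1\le\dots\le\Delta_{n(k-1)}$. An adaptive algorithm that knows neither $B$ nor the gaps is shown to succeed with
$$
\tilde O\Big(\sum_{j=1}^{n(k-1)}\frac{B^2}{\Delta_j^2}+\frac{nB^2}{\Delta_1^2}+\sum_{j=1}^{n}\frac{BH^2}{\Delta_j^2}\Big)
$$
samples. Under mild conditions, a lower bound matches all three terms for every list of gaps. The $L^1$ margin of earlier work is replaced by $L^\infty$ gaps, which can be larger by a factor of order $n$, and each constraint is charged at its own gap. The paper also gives a bound for non-adaptive sampling and proves that such sampling can be costlier by a factor of $n$, up to logarithms.

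## 1 Introduction

In inverse reinforcement learning (IRL), an expert's policy is given and a reward that explains it is sought. Ng and Russell [13] described the solutions by linear inequalities in the transition probabilities. When these probabilities are estimated, a reward that solves the estimated problem may fail on the true one. Komanduru and Honorio [8] gave a guarantee for the true problem. They assume that a reward of unit $L^1$ norm satisfies all the inequalities with margin $\beta$, and that each state is reached with probability at least $\alpha$. Their $L^1$ support vector machine then succeeds with probability $1-\delta$ from
$$
m\ \ge\ \frac{64}{\alpha\beta^2}\,\big((n-1)\gamma+1\big)^2H^4\log\frac{4nk}{\delta} \tag{1.1}
$$
samples, where $\gamma$ is the discount factor and $H=1/(1-\gamma)$. The conference version of [8] replaces $n^2$ by the squared number of nonzero entries per row, and [9] gives a lower bound of order $n\log n$. Metelli, Lazzati and Restelli [12] found the minimax rate, quadratic in $n$, for the different task of estimating all feasible state-action rewards.

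The problem is also a linear program with sampled constraints. Zheng et al. [15] treat such programs when the right-hand side is unknown, and Gangrade et al. [5] test feasibility under bandit feedback. Jin and Sidford [7] solve box-simplex games from a number of samples linear in the number of rows and columns, with all rows resolved to the same accuracy.

This paper improves the theorem of [8] in three ways.

1. The margin is measured against the $L^\infty$ norm of the reward, and the bound depends on the whole list of gaps. The algorithm needs no knowledge of them (Theorem 5.2).
2. The bound is optimal up to logarithms for each list of gaps, under the conditions of Theorem 5.3.
3. In the non-adaptive model of [8], the factor $((n-1)\gamma+1)^2H^4$ becomes $H^3$, even under an $L^2$ margin. Under an $L^\infty$ margin a factor $n$ is unavoidable in that model, so the adaptive sampling in item 1 is necessary (Theorem 5.4).

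Several tools are borrowed. Querying the centroid of a log-concave density with soft updates follows Paes Leme, Podimata and Schneider [14]. Reusing a sample until it rejects a query is the idea of SparseValidate, due to Dwork et al. [4]. Raising the weight of violated constraints recalls Clarkson [3], and the total variance argument is due to Azar, Munos and Kappen [1]. The new algorithmic steps are to weight each cut by its sampling cost, and to restart the $n$ tightest constraints until their certified gaps are large enough.

## 2 Preliminaries

A problem consists of the following data.

- There are $n\ge2$ states and $k\ge 2$ actions $a_1,\dots,a_k$. The expert always takes $a_1$.
- Each action has an unknown right stochastic matrix $P_a$ with rows $P_a(i)$. We write $P=P_{a_1}$.
- The discount factor $\gamma\in(0,1)$ is known, and $H=1/(1-\gamma)$.

Rewards are vectors $R\in\mathbb R^n$. The expert's value function is $GR$, where $G=(I-\gamma P)^{-1}$ is nonnegative with row sums $H$. Let $\mathcal I$ be the set of the $n(k-1)$ pairs $c=(a,i)$ with $a\ne a_1$, and define the row vectors
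$$
D_c=P(i)-P_a(i),\qquad F_c=D_cG .
$$
The numbers $F_cR$ are the *gaps* of $R$. A reward is *valid* if all its gaps are positive, which means that the expert's policy is the unique optimal policy [13]. We require strict inequalities because every constant reward satisfies the weak ones.

A *sample* is one independent draw from a row $P_a(i)$. An *adaptive* algorithm chooses each row after seeing the earlier samples. For a *non-adaptive* algorithm, the numbers of samples from the rows are fixed in advance, or drawn from a law that does not depend on the problem. In the model analyzed in [8], each action is tried $m$ times from independent random states, and each state has probability at least $\alpha$.

Inequalities, squares and square roots of vectors are entrywise, $e_j$ is the $j$-th unit row vector, and $x_+=\max\{x,0\}$. The letters $C$ and $c_0$ denote positive absolute constants.

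## 3 Geometric analysis of the gaps

A reward is valid exactly when its value function lies in the cone $\{V: D_cV>0\ \forall c\in\mathcal I\}$. Each face of this cone depends on only two transition rows, whereas each $F_c$ depends on all of $P$. We therefore first find a point of the cone and then turn it into a reward. The next definition records how far such a point is from each face.

**Definition 3.1 ($(B,\Delta)$-separability).** Let $1\le B\le H$ and $0<\Delta_1\le\dots\le\Delta_{n(k-1)}$. A problem is *$(B,\Delta)$-separable* if some $R^*$ has $\|R^*\|_\infty\le1$, $\|GR^*\|_\infty\le B$, and $j$-th smallest gap at least $\Delta_j$ for every $j$. We put
$$
\mathcal C=\mathcal C(B,\Delta)=\sum_{j=1}^{n(k-1)}\frac{B^2}{\Delta_j^2}+\frac{nB^2}{\Delta_1^2}+\sum_{j=1}^{n}\frac{BH^2}{\Delta_j^2}.
$$

The $\beta$-strict separability of [8] asks for $\|R^*\|_1=1$ and all gaps at least $\beta$. It implies Definition 3.1 with $B=H$ and $\Delta_j\equiv\beta$.

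**Remark 3.1.** The converse loses a factor of order $n$. Split the states into pairs $(x_l,y_l)$. From either state of a pair, let the expert move to $x_l$ and every other action to $y_l$. The gaps are $R(x_l)-R(y_l)$, so the $L^1$ margin is at most $2/n$. The reward $R(x_l)=0$, $R(y_l)=-1$ satisfies Definition 3.1 with $B=1$ and $\Delta_j\equiv1$.

**Lemma 3.1.** *For a $(B,\Delta)$-separable problem, $\Delta_j\le2B$ for all $j$, and $\Delta_1\le2$.*

*Proof.* Let $V=GR^*$. The first claim follows from $\|D_c\|_1\le2$. If $i$ minimizes $V$, then every gap at $i$ is at most $P(i)V-V(i)=(1-\gamma)P(i)V-R^*(i)\le2$. ∎

We use the log-concave form of Grünbaum's inequality [6], [10, Lemma 5.12]: *under a log-concave probability density on $\mathbb R^n$, every closed half space containing the centroid has mass at least $1/e$.*

## 4 Formulation of the algorithm

Let $K=[-1,1]^n$. For a parameter $\rho$, consider the $n(k+1)$ affine functions
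$$
g_c(V)=D_cV\quad(c\in\mathcal I),\qquad g_{i,\pm}(V)=2\rho\pm\big(V(i)-\gamma P(i)V\big)\quad(i=1,\dots,n).
$$
Let $\mathcal J\supset\mathcal I$ be their index set, in a fixed order. Positivity of the second family forces $\|(I-\gamma P)V\|_\infty\le2\rho$.

A *batch for $c$ at level $\eta\le1$* consists of $\lceil8L/\eta^2\rceil$ new samples from each row that appears in $g_c$, where $L\ge1$ is set below. It costs at most $18L/\eta^2$ samples. Substituting the empirical rows gives an affine function $\hat g_c$, which is $2$-Lipschitz for $\|\cdot\|_\infty$.

**Main loop.** The only input is $\delta\in(0,1)$. For stages $s=1,2,\dots$, set
$$
\varepsilon=2^{-s},\qquad T=n/\varepsilon^2,\qquad M=8(s+2)T,\qquad L=\log(kHM^4/\delta).
$$
For each $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\ge1/H$, set $M'=T/(H^2\rho)$, and run Search if $M'\ge2n$. The first time Search returns a point, run Convert and stop.

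**Search.** Start with the function $\Phi\equiv0$ and the counter $W=0$. Give every $c\in\mathcal J$ the level $\eta_c=1$ and a batch at that level. Repeat the following steps.

1. Let $V$ be the centroid of the density proportional to $e^{-\Phi}$ on $K$.
2. If $\hat g_c(V)<2\eta_c$ for some $c$, take the first such $c$ and make a *cut*:
$$
\Phi\leftarrow\Phi+\frac{\varepsilon^2}{\eta_c^2}\Big(3-\frac{\hat g_c}{\eta_c}\Big)_+,\qquad W\leftarrow W+\eta_c^{-2}.
$$
Abort if $W>M$. Otherwise set $\eta_c\leftarrow\max\{\eta_c/2,\varepsilon\}$ and replace the batch of $c$ by one at the new level.
3. If there is no such $c$, let $\mathcal I'$ be the $n$ elements of $\mathcal I$ with the smallest levels, breaking ties by the fixed order. If $\sum_{c\in\mathcal I'}\eta_c^{-2}\le M'$, return $V$. Otherwise make a *reset*: give each $c\in\mathcal I'$ the level $1$ and a new batch.

**Convert.** Let $\Lambda=134H\rho L$.

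1. For each $c=(a,i)\in\mathcal I'$, draw $p_c=\lceil2\Lambda/\eta_c^2\rceil$ *pilot paths*. The first state of a path is drawn from $P(i)$ or $P_a(i)$ according to a fair coin. After each state the path stops with probability $1-\gamma$, and otherwise follows $P$.
2. Let $N_j$ be $\lceil\Lambda HM'/n\rceil$ plus the total number of pilot visits to $j$.
3. Form $\hat P$ from $N_j$ new samples of each row $P(j)$, and output $\hat R=(I-\gamma\hat P)V$.

A *life* of $c$ starts when $c$ is initialized or reset, and lasts until its next reset, if there is one.

**Lemma 4.1.** *After $E$ resets, $W\ge EM'/8$. Search always terminates, draws at most $4M$ batches for each $c$, and uses at most $18L(n(k+1)+8M)$ samples.*

*Proof.* A life that reaches a level $\eta<1$ contains a cut at level $2\eta$. So a life ending at any level $\eta$ has added at least $(\eta^{-2}-1)/4$ to $W$. The $n$ lives ended by one reset have therefore added at least $(M'-n)/4\ge M'/8$.

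While $W\le M$, there are at most $M$ cuts and at most $4M/n\le 2M$ resets. The initial batches cost at most $18Ln(k+1)$. The batches drawn after cuts cost at most $72LM$, and so do those drawn after resets. ∎

## 5 Correctness and sample complexity

We begin with a deterministic bound on the work done by Search.

**Theorem 5.1.** *Let $V^*\in K$ satisfy $g_c(V^*)\ge5\varepsilon$ for all $c\in\mathcal J$. Let $\Gamma=\sum_{c\in\mathcal J}g_c(V^*)^{-2}$, and let $\Gamma'$ be the sum of the $n$ largest terms with $c\in\mathcal I$. Suppose that every batch satisfies $\hat g_c(V^*)\ge g_c(V^*)-\eta$, where $\eta$ is its level. If*
$$
M'\ge14000\,\Gamma'\qquad\text{and}\qquad M\ge\frac{10n}{\varepsilon^2}\log\frac4\varepsilon+1700\,\Gamma,
$$
*then Search does not abort.*

*Proof.* We bound $Z=2^{-n}\int_Ke^{-\Phi}$ from both sides. Initially $Z=1$.

Consider a cut at $c$, and put $w=\varepsilon^2/\eta_c^2\le1$. Since $\Phi$ is convex, the set $\{U:\hat g_c(U)\le\hat g_c(V)\}$ has mass at least $1/e$ by Grünbaum's inequality. On this set the cut adds at least $w$ to $\Phi$. Hence $Z$ is multiplied by at most
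$$
1-\frac{1-e^{-w}}{e}\le1-\frac{(1-1/e)\,w}{e}\le e^{-w/5}.
$$
Thus $Z\le\exp(-\varepsilon^2W/5)$ at all times.

Next let $K'=(1-\frac\varepsilon4)V^*+\frac\varepsilon4K$, a subset of $K$ of relative volume $(\varepsilon/4)^n$. Each $U\in K'$ has $\|U-V^*\|_\infty\le\varepsilon/2$. A batch at level $\eta\ge\varepsilon$ therefore has $\hat g_c(U)\ge g_c(V^*)-2\eta$, and a cut with this batch adds at most
$$
\frac{\varepsilon^2}{\eta^2}\Big(5-\frac{g_c(V^*)}{\eta}\Big)_+
$$
to $\Phi(U)$. This is at most $5\varepsilon^2/\eta^2$. It vanishes if $\eta\le g_c(V^*)/5$, and in particular if $\eta=\varepsilon$.

In one life, each level above $\varepsilon$ is cut at most once. Summing a geometric series, one life of $c$ adds at most $5\varepsilon^2\cdot\frac43\cdot25\,g_c(V^*)^{-2}$ to $\Phi(U)$. Each $c$ has one current life, and each of the $E$ resets ended $n$ lives of distinct elements of $\mathcal I$. So
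$$
Z\ge(\varepsilon/4)^n\exp\Big(-\tfrac{500}{3}\,\varepsilon^2(\Gamma+E\Gamma')\Big).
$$
Comparing the two bounds gives
$$
W\le\frac{5n}{\varepsilon^2}\log\frac4\varepsilon+834\,\Gamma+834\,E\Gamma' .
$$
By Lemma 4.1, the last term is at most $6672\,W\Gamma'/M'\le W/2$. Hence $W\le M$ after every cut. ∎

The main result follows by combining Theorem 5.1 with the inequalities of Section 6. Proofs omitted here are in the Appendix.

**Theorem 5.2.** *On every problem, the algorithm of Section 4 outputs an invalid reward with probability at most $\delta$. If the problem is $(B,\Delta)$-separable, then with probability at least $1-\delta$ it outputs a valid reward after at most*
$$
C\cdot\mathcal C\cdot\log(2H)\,\log(\mathcal C)\,\log(\mathcal C/\delta)
$$
*samples, where $\mathcal C=\mathcal C(B,\Delta)$.*

**Corollary 5.1.** *If some reward with $\|R^*\|_\infty\le1$ has all gaps at least $\beta$, then $\tilde O\big(n(k+H)H^2/\beta^2\big)$ adaptive samples suffice in total.*

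*Proof.* Take $B=H$ and $\Delta_j\equiv\beta$. ∎

The next theorem shows that all three terms of $\mathcal C$ are needed, even when $B$ and $\Delta$ are known.

**Theorem 5.3.** *Let $n\ge16$, $\gamma\ge1/2$, $1\le B\le H$ and $0<\Delta_1\le\dots\le\Delta_{n(k-1)}\le1/64$. Suppose that on every $(B,\Delta)$-separable problem an adaptive algorithm outputs a valid reward within $m$ samples with probability at least $9/10$. Then*
$$
m\ge c_0\Big(\sum_{j=1}^{n(k-1)}\frac{B^2}{\Delta_j^2}+\frac{nB^2}{\Delta_1^2}+\sum_{j=2}^{n}\frac{BH^2}{\Delta_j^2}\Big).
$$
*In particular, $m\ge c_0\,\mathcal C(B,\Delta)/5$ if $\Delta_2\le2\Delta_1$.*

Without adaptivity, the $L^2$ norm of the reward also matters. For an integer $1\le d\le n$, let $\mathcal M(\beta,d)$ be the class of problems for which some $R^*$ has $\|R^*\|_\infty\le1$, $\|R^*\|_2^2\le d$, and all gaps at least $\beta$.

**Theorem 5.4.** *Let $L=\log(4nk/\delta)$.*

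*(a) Given $\beta$ and $d$, a non-adaptive estimator outputs a valid reward with probability at least $1-\delta$ on every problem in $\mathcal M(\beta,d)$. It uses at most $CH^2(d+L)/\beta^2$ samples from each non-expert row and $CH^2(d+HL)/\beta^2$ from each expert row. In the model of [8] it suffices that*
$$
m\ge\frac{CH^2(d+HL)}{\alpha\beta^2}.
$$

*(b) Let $n\ge16$, $d\ge2$ and $\beta\le1/64$. A non-adaptive algorithm that succeeds with probability at least $9/10$ throughout $\mathcal M(\beta,d)$ takes, in expectation, at least $c_0\,dH^2/\beta^2$ samples from every non-expert row.*

## 6 Concentration inequalities

For fixed $V\in K$, a batch at level $\eta$ averages independent variables, each confined to an interval of length at most $4$. Hoeffding's inequality gives
$$
\mathbb P\big[\hat g_c(V)>g_c(V)+\eta\big]\le e^{-L},\qquad \mathbb P\big[\hat g_c(V)<g_c(V)-\eta\big]\le e^{-L}. \tag{6.1}
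$$
A bound uniform over $K$ would cost a factor $n$. The next lemma avoids it, although one batch may be tested at many points.

**Lemma 6.1.** *In one call of Search, each of the following fails with probability at most $4n(k+1)M^2e^{-L}$.*

*(a) If $V$ is returned, then $g_c(V)\ge\eta_c$ for all $c\in\mathcal J$.*

*(b) For a fixed $V^*\in K$, every batch satisfies $\hat g_c(V^*)\ge g_c(V^*)-\eta$, where $\eta$ is its level.*

We next control the passage from values to rewards, starting with a form of the total variance bound of [1].

**Lemma 6.2.** *Let $r=(I-\gamma P)V$ and $\nu=\gamma^2\big(PV^2-(PV)^2\big)$. Then*
$$
\nu\le2\|V\|_\infty\|r\|_\infty\mathbf 1-(I-\gamma P)V^2\qquad\text{and}\qquad G\nu\le2H\|V\|_\infty\|r\|_\infty\mathbf 1 .
$$

*Proof.* We have $\nu=\gamma^2PV^2-(V-r)^2\le\gamma PV^2-V^2+2Vr$, with entrywise products. Multiplying by the nonnegative matrix $G$ gives the second claim. ∎

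For $c=(a,i)$, let $\mu_c=\frac12\big(P(i)+P_a(i)\big)G$. Then $|F_c|\le2\mu_c$, and $\mu_c(j)\le H$ is the expected number of visits to $j$ on one pilot path of $c$.

**Theorem 6.1.** *Fix $V\in K$ and $\rho\ge1/H$ with $\|(I-\gamma P)V\|_\infty\le2\rho$. Suppose $D_cV\ge\eta_c$, where $0<\eta_c\le1$, for all $c\in\mathcal I$. Let $\Lambda=134H\rho L$, and form $\hat P$ from $N_j\ge1$ samples of each $P(j)$, where*
$$
N_j\ge\Lambda\mu_c(j)/\eta_c^2\qquad\text{for all }c\in\mathcal I\text{ and all }j. \tag{6.2}
$$
*Then $\hat R=(I-\gamma\hat P)V$ satisfies $F_c\hat R\ge\eta_c/2$ for all $c\in\mathcal I$ with probability at least $1-n(k-1)e^{-L}$.*

**Lemma 6.3.** *With probability at least $1-(n^2+1)e^{-L}$, the counts chosen by Convert satisfy (6.2) and Convert uses $O(LT)$ samples.*

## 7 Discussion

The three terms of $\mathcal C$ have separate causes. The first pays for checking each constraint at its own gap. The second pays for learning an $n$-dimensional direction, and is paid once for the whole problem. The third pays for turning values into rewards, and involves only the $n$ tightest constraints.

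For example, suppose that $t\ge2$ gaps equal $\beta\le 1/64$ and the others equal $1/64$. For $n\ge16$ and $\gamma\ge1/2$, Theorems 5.2 and 5.3 give the sample complexity
$$
\tilde\Theta\Big(\frac{(t+n)B^2+\min\{t,n\}\,BH^2}{\beta^2}+nkB^2+nBH^2\Big).
$$
When $t=O(n)$, the coefficient of $\beta^{-2}$ has no polynomial dependence on the number of actions. On the problem of Remark 3.1, Theorem 5.2 gives $\tilde O(nk+nH^2)$. Any bound proportional to $nk/\beta^2$ in the $L^1$ margin is of order at least $n^3k$ there.

Every $\beta$-strictly separable problem lies in $\mathcal M(\beta,1)$, so Theorem 5.4(a) improves (1.1) to $CH^3L/(\alpha\beta^2)$. At the other end, $\mathcal M(\beta,n)$ is the class with $L^\infty$ margin $\beta$. For $n\ge16$, $\gamma\ge1/2$ and $\beta\le1/64$, its total sample complexity is
$$
\tilde\Theta\Big(\frac{nH^2(nk+H)}{\beta^2}\Big)\ \text{without adaptivity},\qquad \tilde\Theta\Big(\frac{nH^2(k+H)}{\beta^2}\Big)\ \text{with adaptivity}.
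$$

**Remark 7.1.** The theorems count samples, and no running time is claimed. The proof of Theorem 5.1 only needs every closed half space containing $V$ to have mass at least $1/3$, so approximate centroids with this property are enough. Such points are usually computed by random walks [2, 10].

## 8 Concluding remarks

The cost of finding a valid reward is governed by the list of Bellman gaps and the size of the value function. With adaptive sampling, no sparsity of the reward is needed. The logarithmic factors remain open, as does the third term when one gap is much smaller than all the others.

## Appendix A: Proofs of Lemmas and Theorems

### A.1 Proof of Theorem 5.2

*Correctness.* Suppose that a call of Search returns $V$ and Lemma 6.1(a) holds. Then $D_cV\ge\eta_c$ for $c\in\mathcal I$, and $\|(I-\gamma P)V\|_\infty\le2\rho$. Apply Lemma 6.3, and then Theorem 6.1 conditionally on all samples before the last step of Convert. The output is valid except with probability $(n^2+nk+1)e^{-L}$.

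Including both parts of Lemma 6.1, one call fails with probability at most $9n(k+1)M^2e^{-L}$. A stage has at most $1+\log_2H\le2H$ calls, so it fails with probability at most $27n\delta/M^2$. Since $M\ge24n4^s$, the sum over all stages is less than $\delta$.

*Termination.* Let $R^*$ be as in Definition 3.1, and put $V^*=GR^*/B\in K$. Consider the first stage with $T\ge28000\,\mathcal C$, and the value of $\rho$ with $1/B\le\rho<2/B$. We check the hypotheses of Theorem 5.1.

For $c\in\mathcal I$ we have $g_c(V^*)=F_cR^*/B$, and $g_{i,\pm}(V^*)\ge1/B\ge\Delta_1/(2B)$ by Lemma 3.1. Also $\varepsilon^2=n/T\le\Delta_1^2/(28000B^2)$. Hence $g_c(V^*)\ge5\varepsilon$ for all $c\in\mathcal J$.

Next, $\Gamma'\le B\,\mathcal C/H^2$, so $M'\ge TB/(2H^2)\ge14000\,\Gamma'$. As $\Gamma'\ge n/4$, we have $M'\ge2n$ and the call is not skipped. Finally,
$$
\Gamma\le\sum_jB^2/\Delta_j^2+2nB^2\le8\,\mathcal C,
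$$
so $10T\log(4/\varepsilon)+1700\,\Gamma\le7(s+2)T+T\le M$. By Lemma 6.1(b) and Theorem 5.1, the algorithm stops at this call or earlier.

*Sample count.* Lemma 3.1 gives $\mathcal C\ge\max\{3n,\ n(k-1),\ nH\}/4$. At every stage reached, we therefore have $T=O(\mathcal C)$, $s=O(\log\mathcal C)$ and $L=O(\log(\mathcal C/\delta))$. The sum of $n(k+1)+8M$ over these stages is $O(\mathcal C\log\mathcal C)$. Each stage has $O(\log(2H))$ calls, so Lemmas 4.1 and 6.3 give the stated bound. ∎

### A.2 Proof of Theorem 5.3

By truncation, assume that the algorithm always outputs a reward within $m$ samples. Let $N_{a,i}$ count its samples from row $(a,i)$. For two problems with rows $P_a(i)$ and $P'_a(i)$, and any event $\mathcal E$ determined by the output, the divergence decomposition [11, Lemma 15.1] and Pinsker's inequality give
$$
\sum_{a,i}\mathbb E[N_{a,i}]\ \mathrm{KL}\big(P_a(i)\,\|\,P'_a(i)\big)\ge2\big(\mathbb P[\mathcal E]-\mathbb P'[\mathcal E]\big)^2. \tag{A.1}
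$$
We also use $\mathrm{KL}(p\|p')\le\sum_j(p_j-p'_j)^2/p'_j$. It suffices to prove each of the three terms separately.

**Common construction.** Put $b=B/4$. For each problem we specify a value function $V^*$ and take $R^*=(I-\gamma P)V^*$. There is a state $\bot$ with $V^*(\bot)=-2b$. All other values lie in $[-b,b]$, and the expert never enters $\bot$ from another state.

- An *anchor* is absorbing under the expert, so $|R^*|\le b/H\le1/4$ there. One anchor $z$ has value $0$. All unused states are also anchors of value $0$.
- From $\bot$ the expert moves to $z$ with probability $1/B$ and otherwise stays. Thus $|R^*(\bot)|=B/(2H)+\gamma/2\le1$.
- A *probe* is a state that no action enters. Its value is $\gamma P(i)V^*$, so its reward is $0$.
- A non-expert action leads to $\bot$ unless its vector $D_c$ is specified. Such an action has gap $1/2$ at $\bot$ and at least $b\ge1/4$ elsewhere. These gaps exceed every $\Delta_j$.

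**First term.** Take anchors $u,v,x,y$ with values $b,-b,\omega b,-\omega b$, where the sign $\omega$ is chosen below. The other $n-6$ states are probes whose expert rows are uniform on these four anchors. Match the constraints $c$ at the probes bijectively with the indices $j(c)\le(n-6)(k-1)$. Put $\theta_c=\Delta_{j(c)}/(2b)\le1/32$.

The base problem has $D_c=\theta_c(e_u-e_v)$ for all these $c$. Its transitions do not depend on $\omega$. Write $\hat V=G\hat R$, and choose $\omega$ so that
$$
\mathcal E=\{\omega(\hat V(x)-\hat V(y))\le0\}
$$
has probability at least $1/2$ in the base problem.

For each $c$, form an alternative problem by changing only $D_c$ to $\omega\theta_c(e_x-e_y)$. This changes neither $G$ nor the gaps of $R^*$, so all these problems are $(B,\Delta)$-separable. In the alternative, $\mathcal E$ makes the output invalid and so has probability at most $1/10$.

The changed row has divergence at most $32\theta_c^2$. By (A.1), $\mathbb E[N_c]\ge B^2/(400\Delta_{j(c)}^2)$. The indices $j(c)$ cover at least the smaller half of the gaps, so $m\ge\sum_jB^2/(800\Delta_j^2)$.

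**Second term.** Let $d\ge1$ satisfy $4d+5\le n$, and let $\omega\in\{\pm1\}^d$. Take anchors $u,v$ with values $b,-b$, and anchors $x_l,y_l$ with values $\frac34\omega_lb,-\frac34\omega_lb$ for $l\le d$. Write $f_0=e_u-e_v$ and $f_l=e_{x_l}-e_{y_l}$.

For each $l$, add two probes whose expert rows are uniform on $\{u,v,x_l,y_l\}$. At these probes, action $a_2$ has $D=\frac14(f_0+f_l)$ and $D=\frac14(f_0-f_l)$ respectively. Both gaps are at least $b/8\ge1/32$.

Add one more probe, whose expert row puts mass $1/4$ on each of $u,v$ and $1/(4d)$ on each $x_l$ and $y_l$. Its row under $a_2$, called the *hard row*, is given by
$$
D=\theta\Big(\frac1d\sum_l\omega_lf_l-\frac12f_0\Big),\qquad\theta=\frac{8\Delta_1}{B}\le\frac18 .
$$
Its gap is $\theta b/2=\Delta_1$. Every $\omega$ thus gives a $(B,\Delta)$-separable problem, and only the hard row depends on $\omega$.

With $\hat V=G\hat R$, put $w_l=f_l\hat V/f_0\hat V$ if $|f_l\hat V|<f_0\hat V$, and $w_l=0$ otherwise. Then $|w_l|\le1$, and a valid output has $\frac1d\sum_l\omega_lw_l>\frac12$. For uniform $\omega$,
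$$
\frac1d\sum_l\mathbb E[\omega_lw_l]\ge0.9\cdot0.5-0.1=0.35 .
$$
Suppose that the algorithm is given $N$ samples of the hard row. Flipping $\omega_l$ changes two entries of that row by $2\theta/d$, and these entries are at least $1/(8d)$. The divergence per sample is therefore at most $64\theta^2/d$.

Conditionally on the other signs, $\mathbb E[\omega_lw_l]$ is at most the total variation distance between the two sample laws. By Pinsker's inequality this is at most $\sqrt{32N\theta^2/d}$. Hence
$$
N\ge\frac{dB^2}{2\cdot10^4\,\Delta_1^2}. \tag{A.2}
$$
An adaptive algorithm can be simulated from $N=m$ samples of the hard row. Taking $d=\lfloor(n-5)/4\rfloor\ge n/8$ gives the second term.

**Third term.** Let $J=\lfloor(n-2)/4\rfloor$ and $q=1/(2B)$. For each $j\le J$, take states $u_j,v_j$ with values $b,-b$. The expert moves from $u_j$ to $v_j$ with probability $q+\tau_j$, moves from $v_j$ to $u_j$ with probability $q-\tau_j$, and otherwise stays. If $0\le\tau_j\le q/2$, then $|R^*|\le b/H+3qb\le1$ at both states.

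Add two probes with expert row $\frac14(e_{u_j}+e_{v_j})+\frac12e_z$. At these probes, action $a_2$ has
$$
D=\tfrac18\big[\theta_j(e_{u_j}-e_{v_j})\pm(e_{u_j}+e_{v_j}-2e_z)\big],\qquad\theta_j=\frac{16\Delta_{2j}}{B}\le\frac q2 .
$$
Both gaps equal $\Delta_{2j}$, so the problem is $(B,\Delta)$-separable. The base problem has all $\tau_j=0$. The $j$-th alternative changes only $\tau_j$, to $\theta_j/(\gamma H)$. This is at most $q/2$ because $\gamma H\ge1$.

No reward is valid for both problems. To see this, fix $R$, let $V=GR$, and put $X=V(u_j)+V(v_j)-2V(z)$ and $Y=V(u_j)-V(v_j)$. The Bellman equations give
$$
R(u_j)-R(v_j)=(1-\gamma+2\gamma q)Y,\qquad R(u_j)+R(v_j)-2R(z)=X/H+2\gamma\tau_jY .
$$
So $Y$ is the same in the two problems, while $X$ differs by $2\theta_jY$. Validity requires $|X|<\theta_jY$, which cannot hold in both.

Each of the two changed rows has divergence at most $8\tau_j^2/q\le2^{14}\Delta_{2j}^2/(BH^2)$. Apply (A.1) to the event that the output is valid for the base problem. In the base problem, the two rows receive at least $2^{-14}BH^2/\Delta_{2j}^2$ samples in expectation. Summing over $j$ gives the third term, since
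$$
\sum_{j\le J}\Delta_{2j}^{-2}\ge\frac12\sum_{j=2}^{2J+1}\Delta_j^{-2}\ge\frac{J}{n-1}\sum_{j=2}^n\Delta_j^{-2}\ge\frac16\sum_{j=2}^n\Delta_j^{-2}.
$$
The last claim of the theorem follows from $\Delta_1^{-2}\le4\Delta_2^{-2}$. ∎

### A.3 Proof of Theorem 5.4

(a) The estimator splits its data into three independent parts. Let $V^*=GR^*$, and recall that $\beta\le2$ by Lemma 3.1.

*Step 1.* Form $\tilde P$ from $N_0=\lceil CH^3L/\beta^2\rceil$ samples of each expert row, and put $\tilde G=(I-\gamma\tilde P)^{-1}$. Let $\nu$ be the vector of Lemma 6.2 for $V^*$. By the inequalities of Bernstein and Hoeffding, except with probability $3ne^{-L}$,
$$
\gamma|(\tilde P-P)V^*|\le\sqrt{\frac{2L\nu}{N_0}}+\frac{4HL}{3N_0}\mathbf 1,\qquad(P-\tilde P)(V^*)^2\le H\mathbf 1 .
$$
The second inequality and Lemma 6.2 give $\nu\le3H\mathbf 1-(I-\gamma\tilde P)(V^*)^2$. Hence $\tilde G\nu\le3H^2\mathbf 1$, and $\tilde G\sqrt\nu\le\sqrt{3H^3}\,\mathbf 1$ by Cauchy–Schwarz. Since $\tilde GR^*-V^*=\gamma\tilde G(\tilde P-P)V^*$,
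$$
\|\tilde GR^*-V^*\|_\infty\le\sqrt{\frac{6H^3L}{N_0}}+\frac{4H^2L}{3N_0}\le\frac\beta8 .
$$

*Step 2.* Let $\mathcal V=\{\tilde GR:\|R\|_\infty\le1,\ \|R\|_2^2\le d\}\subset[-H,H]^n$. Form estimates $\bar P_a$ from $N=\lceil CH^2(d+L)/\beta^2\rceil$ new samples of every row, with corresponding $\bar P$ and $\bar D_c$. Put
$$
Z_{a,i}=\sup_{V\in\mathcal V}|(\bar P_a(i)-P_a(i))V|\le\sqrt d\,\big\|(\bar P_a(i)-P_a(i))\tilde G\big\|_2 .
$$
Given $\tilde G$, the vector on the right is a centered average of $N$ independently chosen rows of $\tilde G$. Each has $L^2$ norm at most $H$, so $\mathbb E Z_{a,i}\le H\sqrt{d/N}$. One sample changes $Z_{a,i}$ by at most $2H/N$. By McDiarmid's inequality, except with probability $nke^{-L}$, every $Z_{a,i}$ is at most $H(\sqrt d+\sqrt{2L})/\sqrt N\le\beta/16$.

The estimator solves the convex feasibility problem
$$
V\in\mathcal V,\qquad\bar D_cV\ge\beta/2\quad\forall c\in\mathcal I,\qquad\|(I-\gamma\bar P)V\|_\infty\le7/4 .
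$$
The point $\tilde GR^*$ is feasible, because $\beta-\frac\beta4-\frac\beta8\ge\frac\beta2$ and $1+\frac\beta4+\frac\beta{16}\le\frac74$. Every solution has $D_cV\ge3\beta/8$ and $\|(I-\gamma P)V\|_\infty\le2$.

*Step 3.* Apply Theorem 6.1 to $V/H$, with $\rho=1/H$ and $\eta_c=3\beta/(8H)$. Since $\mu_c(j)\le H$, condition (6.2) holds with $\lceil CH^3L/\beta^2\rceil$ new samples of each expert row. The three steps together fail with probability at most $3nke^{-L}$.

In the model of [8], Chernoff's bound gives every row at least $\alpha m/2$ samples, except with probability $nke^{-\alpha m/8}\le nke^{-L}$. The total failure probability is at most $4nke^{-L}=\delta$.

(b) Use the construction for the second term in Section A.2, with $B=H$, $\Delta_j\equiv\beta$, and $d'=\min\{d,\lfloor(n-5)/4\rfloor\}\ge d/8$ pairs of anchors. Its reward satisfies $\|R^*\|_2^2\le1+(2d'+2)/16\le d$, so the problems lie in $\mathcal M(\beta,d)$.

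By relabeling states and non-expert actions, any given non-expert row can be made the hard row. If its number of samples is random with a law independent of the problem, the divergence between the sample laws is the expected number of samples times the divergence per sample. So (A.2) applies to the expected number. ∎

### A.4 Proof of Lemma 6.1

Draw in advance an independent batch for each triple $(c,\eta,r)$, to be used if the $r$-th batch of $c$ has level $\eta$. There are $s+1\le M$ levels, and $r\le4M$ by Lemma 4.1. So there are at most $4n(k+1)M^2$ triples. Part (b) follows from (6.1) and the union bound.

For (a), fix a triple. Consider a modified run in which this one batch is declared to pass every test. The modified run never reads the batch, so the point $V'$ that it returns, if any, is independent of the batch. By (6.1), this batch has $\hat g_c(V')>g_c(V')+\eta$ with probability at most $e^{-L}$. Exclude this event for every triple.

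Suppose now that the real run returns $V$ while $c$ holds the batch $(c,\eta,r)$. That batch was never chosen for a cut, since it would then have been discarded. So whenever it was held, either no constraint failed the test, or the first failing constraint was different from $c$. In both cases the modified run takes the same step. By induction the two runs coincide, and $V=V'$. Therefore $g_c(V)\ge\hat g_c(V)-\eta_c\ge\eta_c$. ∎

### A.5 Proof of Theorem 6.1

Since $F_c(I-\gamma P)=D_c$,
$$
F_c\hat R=D_cV+\gamma F_c(P-\hat P)V .
$$
The last term is a sum of independent centered variables $\gamma F_c(j)\big(P(j)V-V(\xi)\big)/N_j$, one for each sample $\xi$ from each $P(j)$. By (6.2), each has absolute value at most $4\eta_c^2/\Lambda$. By (6.2) and Lemma 6.2, their total variance is
$$
\sum_j\frac{F_c(j)^2\nu(j)}{N_j}\le\frac{4\eta_c^2}{\Lambda}\,\mu_c\nu\le\frac{16H\rho\,\eta_c^2}{\Lambda}.
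$$
By Bernstein's inequality, the sum is below $-\eta_c/2$ with probability at most
$$
\exp\Big(-\frac{\Lambda}{128H\rho+16\eta_c/3}\Big)\le e^{-L},
$$
where we used $\eta_c\le1\le H\rho$. A union bound over $c\in\mathcal I$ finishes the proof. ∎

### A.6 Proof of Lemma 6.3

If $c\in\mathcal I\setminus\mathcal I'$, then $\eta_c^{-2}\le M'/n$. As $\mu_c(j)\le H$, the term $\lceil\Lambda HM'/n\rceil$ already gives (6.2).

Now fix $c\in\mathcal I'$ and a state $j$, and write $\mu=\mu_c(j)$. It suffices to show $N_j\ge p_c\mu/2$. If $p_c\mu<16HL$, this follows from $N_j\ge2\Lambda H\ge268HL$.

Otherwise, let $Y$ count the visits to $j$ on one pilot path of $c$. Given $Y\ge1$, it is geometric with mean $G(j,j)\le H$, so $\mathbb EY^2\le2H\mu$. For $\lambda\ge0$, this gives $\mathbb Ee^{-\lambda Y}\le\exp(-\lambda\mu+\lambda^2H\mu)$. Take $\lambda=1/(4H)$. By Markov's inequality, the $p_c$ paths make fewer than $p_c\mu/2$ visits with probability at most $\exp(-p_c\mu/(16H))\le e^{-L}$. There are $n^2$ pairs $(c,j)$.

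Finally, there are at most $3\Lambda M'$ paths, and each pilot sample ends its path with probability $1/H$. By Chernoff's bound, their total length exceeds $\lceil6H\Lambda M'\rceil$ with probability at most $\exp(-3\Lambda M'/4)\le e^{-L}$. Outside this event, Convert uses $O(H\Lambda M')=O(LT)$ samples. ∎
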